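# Compact limit sets of Lipschitz pseudomonotone flows in Hilbert spaces are rigid rotations, with an ergodic theorem for well-posed variational inequalities

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H05, 47H25, 47J20, 65K15

**Keywords:** Pseudomonotone operator; Gradient projection method; Nonlinear ergodic theorem; Limit set; Hilbert space

**Abstract.** Let $F$ be Lipschitz continuous and pseudomonotone on a closed convex subset of a real Hilbert space. We prove that the limit set of every relatively compact trajectory of the projected flow is traced by a one-parameter orthogonal group centered at a solution of the variational inequality. This extends the Dafermos–Slemrod description of limit sets beyond monotone operators. We then study the gradient projection method for solvable problems, with square summable but nonsummable step sizes. Its averages, weighted essentially by the distances travelled, converge strongly to a solution if the iterates are relatively compact. They converge weakly to a solution if the problem is well posed on bounded sets. If instead $F$ is sequentially weakly continuous, then either these averages or a subsequence of the iterates converge weakly to a solution. No interior point is assumed. The classical averages, weighted by the step sizes, can converge to a point that is not a solution.

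## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F:C\to\mathcal H$. The variational inequality problem asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge 0,\quad \forall x\in C. \tag{1}$$

We write $S=\mathrm{VI}(C,F)$ for its solution set. The simplest scheme for (1) is the gradient projection method

$$x_{n+1}=P_C(x_n-\tau_nFx_n). \tag{2}$$

Convergence theorems for (2) use assumptions such as strong pseudomonotonicity [1] or paramonotonicity [2], because the method already fails for a rotation of the plane. Korpelevich [3] therefore added a second step, which Censor et al. [4] simplified by projecting onto a half-space $T_n$. Recently, Guo, Cai and Tan [5] combined the two steps

$$t_n=P_C\big(w_n-\tfrac{\tau_n}{\eta}Fw_n\big),\qquad z_n=P_{T_n}(w_n-\tau_nFt_n)$$

with inertial and Mann-type terms, for pseudomonotone, Lipschitz and sequentially weakly continuous operators.

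For monotone operators, the failure of (2) is well understood and can be repaired without a second step. Dafermos and Slemrod [6] showed that a contraction semigroup acts on its limit sets by isometries; see also [7]. Following the nonlinear ergodic theorems of Baillon [8] and Baillon and Brezis [9], Bruck [10] proved that the averages

$$\sum_{k\le n}\tau_kx_k\Big/\sum_{k\le n}\tau_k \tag{3}$$

converge weakly to a solution. These arguments do not survive under pseudomonotonicity. The flow need not be a contraction, and for the test operator of [5, Example 2] the averages (3) can have a wrong limit (Example 1 below).

That operator is a rotation with variable speed. This paper shows that every compact limit set is of the same kind. For Lipschitz pseudomonotone $F$ in any Hilbert space, the motion on such a set, parametrized by arc length, is a rigid rotation about a solution (Theorem 1). We deduce an ergodic theorem for (2) in which $\|x_{k+1}-x_k\|$ replaces the weight $\tau_k$ (Theorem 2). It gives convergence for relatively compact iterates and for well-posed problems. Under the assumptions on $F$ made in [5], it gives convergence unless a subsequence of (2) already converges weakly to a solution.

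The closest rigidity result we know is due to Bianchi, Hadjisavvas and Schaible [11]. They showed that if both $F$ and $-F$ are pseudomonotone on all of $\mathbb R^n$, then $F$ is a positive multiple of a skew affine map. Here nothing is assumed about $-F$, and the solution may be an endpoint of segments in the convex hull of the limit set (Example 2). We first show that nearby orbits are parallel. A topological argument then shows that segments orthogonal to the flow connect an orbit to itself nontrivially. Finally, a skew-symmetry relation is propagated along these segments.

Several ideas come from earlier work. Comparing orbits through orthogonal sections goes back to Borg [12] and Hartman and Olech [13]. The geometry is suggested by one-dimensional metric foliations [14] and embedded polar spaces [15]. Our use of empirical measures follows [16].

## 2. Preliminaries

Throughout, $F$ is $L$-Lipschitz continuous and pseudomonotone on $C$, that is,

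$$\langle Fx,y-x\rangle\ge0\ \Rightarrow\ \langle Fy,y-x\rangle\ge0,\quad\forall x,y\in C.$$

Put $\operatorname{res}(x)=\|x-P_C(x-Fx)\|$. Problem (1) is *well posed on bounded sets* if $\operatorname{dist}(y_k,S)\to0$ for every bounded sequence in $C$ with $\operatorname{res}(y_k)\to0$.

If $y$ is a convex combination of $y_1,\dots,y_m\in C$, then $\langle Fy,y_i-y\rangle\ge0$ for some $i$. Hence

$$\min_i\langle Fy_i,y-y_i\rangle\le0. \tag{4}$$

Let $D\subset C$ be closed and convex. A *$D$-trajectory* is a locally Lipschitz curve $x$ in $D$ such that, for almost every time,

$$\langle\dot x+Fx,y-x\rangle\ge0,\quad\forall y\in D. \tag{5}$$

Taking $y=x(t\pm\delta)$ and letting $\delta\to0$ gives

$$\|\dot x\|^2=-\langle Fx,\dot x\rangle. \tag{6}$$

So $\|\dot x\|\le\|Fx\|$. If $D=C$, then $x=P_C(x-Fx-\dot x)$, so $\operatorname{res}(x)\le\|\dot x\|$.

**Lemma 1** ([17, Chapter III]). *Each $y\in D$ is the initial point of a unique $D$-trajectory $\Phi_ty$, $t\ge0$, and $\|\Phi_ty-\Phi_ty'\|\le e^{Lt}\|y-y'\|$.*

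A nonempty compact set $\Gamma\subset D$ is *invariant* if each of its points lies on a trajectory $\mathbb R\to\Gamma$. It is *minimal* if it has no smaller invariant subset. The invariant singletons are the points of $\mathrm{VI}(D,F)$. We use two standard facts. The forward or backward limit set of a relatively compact half-trajectory is invariant. In a minimal set, each trajectory returns to every neighborhood of its initial point with bounded gaps.

For compact $\Gamma$, put

$$d_\Gamma(y)=\min_{x\in\Gamma}\|x-y\|,\qquad e_\Gamma(y)=\max_{x\in\Gamma}\|x-y\|.$$

The unique minimizer of $e_\Gamma$ is the *center* of $\Gamma$. It belongs to $\overline{\operatorname{conv}}\,\Gamma$.

**Lemma 2.** *Let $\Gamma\subset D$ be compact, and let $x$ be a point of $\Gamma$ nearest to, or farthest from, $y\in D$. Suppose that $x$ lies on a trajectory in $\Gamma$ defined on an open interval. Then $\langle Fy,y-x\rangle\ge0$. Consequently, $d_\Gamma$ (respectively $e_\Gamma$) is nonincreasing along a trajectory as long as its nearest (respectively farthest) points are of this kind. This always holds if $\Gamma$ is invariant.*

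**Proof.** By (5), $\frac{d}{dt}\frac12\|x(t)-y\|^2\le\langle Fx(t),y-x(t)\rangle$. The right side cannot be negative at an interior extremum of the distance. Pseudomonotonicity gives the first assertion. Along a trajectory $y(\cdot)$, the derivative of $\frac12d_\Gamma^2$ or $\frac12e_\Gamma^2$ is almost everywhere $\langle\dot y,y-x\rangle\le\langle Fy,x-y\rangle\le0$. □

**Lemma 3.** *The center of an invariant set belongs to $\mathrm{VI}(D,F)$. The closure of a relatively compact trajectory defined on $\mathbb R$ is minimal, and $d_\Gamma$ is constant on it for every invariant $\Gamma$. The forward limit set of a relatively compact trajectory is minimal.*

**Proof.** The trajectory starting at the center cannot increase $e_\Gamma$, so it is constant.

Let $A$ be the backward limit set of a relatively compact trajectory on $\mathbb R$. Along the trajectory, $d_A$ is nonincreasing and tends to $0$ at $-\infty$. So $A$ is the closure of the trajectory. On $A$, each $d_\Gamma$ equals its monotone limit at $-\infty$. Taking $\Gamma\subset A$ proves minimality.

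Finally, the distance from a trajectory to any invariant subset of its forward limit set decreases to $0$. □

## 3. Main results

We work under the following assumptions.

**Condition 1.** $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$.

**Condition 2.** $F:C\to\mathcal H$ is pseudomonotone and $L$-Lipschitz continuous.

**Condition 3.** $S\ne\emptyset$.

**Algorithm 1**

**Initialization:** Choose $x_1\in C$ and $\tau_n>0$ with $\sum\tau_n=\infty$ and $\sum\tau_n^2<\infty$.

**Step 1.** Compute $x_{n+1}=P_C(x_n-\tau_nFx_n)$.

**Step 2.** Compute

$$\mu_n=\|x_{n+1}-x_n\|+\frac{\tau_n}{\tau_1+\dots+\tau_n},\qquad z_n=\frac{\sum_{k\le n}\mu_kx_k}{\sum_{k\le n}\mu_k}.$$

Increase $n$ by one and return to Step 1.

The second term of $\mu_n$ is $o(\tau_n)$. Its only role is to make $\sum\mu_n$ diverge.

We first describe the limit sets.

**Theorem 1.** *Assume Conditions 1 and 2. Let $\Omega$ be a minimal set of the flow on $C$, for instance the limit set of a relatively compact trajectory. Let $c$ be its center and $V=\overline{\operatorname{span}}(\Omega-c)$. Then $c\in S$. If $\Omega\neq\{c\}$, there is a strongly continuous group $(U_s)_{s\in\mathbb R}$ of orthogonal operators on $V$, with no common fixed vector except $0$, such that*

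$$s\mapsto c+U_s(x-c)$$

*is the trajectory through $x$ parametrized by arc length, for every $x\in\Omega$.*

**Proof.** By Lemma 3, $c\in S$ and $\Omega$ lies on a sphere about $c$. Assume that $c=0$ and that the radius $R$ is positive. Put

$$K=\overline{\operatorname{conv}}\,\Omega,\qquad G=P_VF,\qquad h(y)=\max_{x\in\Omega}\langle x,y\rangle.$$

The set $K$ is compact, and $h$ is weakly sequentially continuous. In this proof, $\Phi_t$ is the semiflow on $K$, for which $\Omega$ is also minimal. Note that

$$d_\Omega(y)^2=R^2+\|y\|^2-2h(y),\qquad e_\Omega(y)^2=R^2+\|y\|^2+2h(-y). \tag{7}$$

The argument has six claims.

**Claim 1.** *$\mathrm{VI}(K,F)=\{0\}$, and $h>0$ on $V\setminus\{0\}$. Every $K$-trajectory of constant norm satisfies $\dot y=-Gy$ and $\langle Gy,y\rangle=0$.*

If $q\in\mathrm{VI}(K,F)$, then $\|x-q\|$ is constant on $\Omega$. So $\langle x,q\rangle$ is constant on $K$, which contains $0$ and $q$. Thus $q=0$.

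Suppose that $v\in V\setminus\{0\}$ satisfies $\langle v,x\rangle\ge0$ on $\Omega$. Let $v'$ be its projection onto the closed cone generated by $K$. Then $\langle v',x\rangle\ge\langle v,x\rangle$ on $\Omega$, so $h(v')>0\ge h(-v')$. Choose $y_j\in K$ and $\lambda_j\downarrow0$ with $y_j/\lambda_j\to v'$. Let $b=\sum_{i\ge1}2^{-i}a_i$, where $\{a_i\}$ is dense in $\Omega$.

The limit set of $\Phi_ty_j$ has center $0$, so it contains a point $y_j'$ with $\langle b,y_j'\rangle\le0$. Lemma 2 and (7) give $\|y_j'\|\le\|y_j\|$ and

$$h(y_j')\ge h(y_j)-\tfrac12\|y_j\|^2,\qquad h(-y_j')\le h(-y_j)+\tfrac12\|y_j\|^2.$$

A weak cluster point $y$ of $y_j'/\lambda_j$ therefore satisfies $h(y)>0\ge h(-y)$ and $\langle b,y\rangle\le0$. This contradicts the choice of $b$.

Along a trajectory of constant norm, put $\nu=-\dot y-Gy\in V$. By (5), $h(\nu)\le\langle\nu,y\rangle=-\langle Gy,y\rangle\le0$. Hence $\nu=0$, and the claim follows.

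We now fix some notation. The compact set $\mathcal A=\bigcap_{t\ge0}\Phi_tK$ is the union of the trajectories defined on $\mathbb R$, and $\Phi_tK$ approaches it uniformly. Let $\mathcal B=\mathcal A\setminus\{0\}$. By Lemma 3 and Claim 1, the field $Ta=-Ga/\|Ga\|$ generates a unit-speed flow $\phi_s$ on $\mathcal B$. This flow preserves norms, and its orbit closures are minimal. Define

$$\omega(a,b)=\langle Ta,b\rangle=\langle Ta,b-a\rangle .$$

For $r>0$, the set $\mathcal B_r=\{a\in\mathcal A:\|a\|\ge r\}$ is compact. On it, $\|G\|\ge m_r>0$, so $T$ is Lipschitz with constant $2L/m_r$. Put $\ell=m_r/(16L)$. While $\|a-\phi_sb\|\le2\ell$, we have almost everywhere

$$\tfrac34\le\tfrac{d}{ds}\,\omega(a,\phi_sb)\le1,\qquad -\tfrac54\le\tfrac{d}{ds}\,\omega(\phi_sb,a)\le-\tfrac34. \tag{8}$$

Call $a,b\in\mathcal B_r$ *close* if $\|a-b\|<\ell/10$. For such points, $\omega(\phi_sb,a)$ has exactly one zero in $[-\ell,\ell]$, and it satisfies $|s|\le2|\omega(b,a)|$. The corresponding point $\phi_sb$ is the unique nearest point to $a$ on this arc. We call it the *foot* of $a$ near $b$. In each local argument below, $r$ is fixed first.

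**Claim 2.** *Let $a,b$ be close and $\omega(b,a)=0$. There is an increasing homeomorphism $\psi$ of $\mathbb R$, with $\psi(0)=0$ and slopes in $[\frac12,2]$, such that $a_t=\phi_ta$ and $b_t=\phi_{\psi(t)}b$ satisfy*

$$\|a_t-b_t\|=\|a-b\|,\qquad\omega(a_t,b_t)=\omega(b_t,a_t)=0,\quad\forall t\in\mathbb R.$$

By (8), the equation $\omega(\phi_sb,\phi_ta)=0$ defines $s=\psi(t)$ locally, with the stated slopes. Pseudomonotonicity gives

$$\tfrac{d}{dt}\tfrac12\|a_t-b_t\|^2=-\omega(a_t,b_t)\le0. \tag{9}$$

So the foot can be followed for all $t\ge0$.

For $\rho<\ell/10$, consider the parameters $s\ge0$ with $\omega(\phi_sb,a_t)=0$ and $\|\phi_sb-a_t\|<\rho$. They are $\ell$-separated. Let $n_\rho(t)$ be their upper counting density. Following feet for a fixed time is injective, moves parameters by a bounded amount, and does not increase distances. Hence $n_\rho(t)$ is nondecreasing in $t$.

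If $\|a_t-a\|\le\delta$ and $\delta$ is small, then (8) gives $n_\rho(t)\le n_{\rho+\delta}(0)$. Since $a$ is recurrent, it follows that $n_\rho(t)=n_\rho(0)$ for all $t\ge0$, whenever $\rho$ is a continuity point of the monotone function $\rho\mapsto n_\rho(0)$.

Suppose that $\|a_t-b_t\|<\|a-b\|$ for some $t>0$, and choose such a $\rho$ between these numbers. The orbit of $b$ returns near $b$ with bounded gaps. Each sufficiently near return gives a foot of $a$ at distance greater than $\rho$, which is carried to a foot of $a_t$ at distance less than $\rho$. These additional feet have positive lower density. So $n_\rho(t)>n_\rho(0)$, a contradiction.

The distance is thus constant for every such pair, which also allows continuation to all $t<0$. Now (9) gives $\omega(a_t,b_t)=0$, proving the claim.

Together with (8), Claim 2 shows that

$$\operatorname{sign}\omega(a,b)=-\operatorname{sign}\omega(b,a)\quad\text{for all close }a,b. \tag{10}$$

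Call a segment $[a,b]\subset\mathcal B$ *horizontal* if it carries an affine vector field $u$ such that each $u(m)$ is a positive multiple of $Tm$ and is orthogonal to $b-a$.

**Claim 3.** *In Claim 2, every segment $[a_t,b_t]$ is horizontal, and $m_t=(1-\lambda)a_t+\lambda b_t$ traces an orbit in $\mathcal B$ for each $\lambda\in(0,1)$.*

Let $\rho=\|a-b\|>0$. Fix $t_0$, and let $\Gamma,\Gamma'$ be the arcs traced by $a_t,b_t$ on a small closed interval about $t_0$. Their distance is $\rho$, and it is attained only by the pairs $(a_t,b_t)$. So $a_{t_0}$ and $b_{t_0}$ are the unique nearest points to $m_{t_0}$ on these arcs.

By Lemma 2, the trajectory from $m_{t_0}$ satisfies $d_\Gamma\le\lambda\rho$ and $d_{\Gamma'}\le(1-\lambda)\rho$ for a short time. Equality in the triangle inequality keeps it on the curve $m_t$. This curve has constant norm, so Claim 1 shows that the initial velocity is $-Gm_{t_0}$. If $\psi'(t_0)$ exists, this velocity is parallel to

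$$\dot m_{t_0}=(1-\lambda)Ta_{t_0}+\lambda\psi'(t_0)Tb_{t_0}.$$

Both vectors have inner products with $Ta_{t_0}$ bounded below by a positive constant. Thus $m_t$ is a reparametrized trajectory on $\mathbb R$, and the displayed expression is the required affine field. For the remaining $t_0$, pass to a limit, using $\psi'\in[\frac12,2]$. This proves the claim.

If $\dim V\le2$, then $\Omega$ is a circle and the theorem holds. Assume from now on that $\dim V\ge3$.

Let $\mathcal C$ be the set of points reachable from a fixed point of $\Omega$ by finitely many orbit arcs and horizontal segments. By Claim 3, it contains every point close to one of its points. So $\mathcal C$ is open in $\mathcal A$, is path connected, and contains $\Omega$.

Call $z\in\mathcal C$ *twisted* if there are horizontal segments $[z,x]$ and $[z,y]$ with $\omega(x,y)\ne0$. For any two horizontal segments from $z$, write $x_\lambda=z+\lambda(x-z)$ and $y_\mu=z+\mu(y-z)$. The affine field on $[z,x]$ satisfies

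$$\langle u(x_\lambda),y_\mu\rangle=\lambda\mu\langle u(x),y\rangle. \tag{11}$$

In particular, $x$ and $y$ may be taken arbitrarily near $z$.

**Claim 4.** *There is a twisted point.*

Suppose not. For close $a,b\in\mathcal C$, let $\phi_{\psi_{ab}(t)}b$ be the foot of $\phi_ta$ obtained by following the foot of $a$ near $b$. Let $a,b,b'$ be sufficiently near one another. Since the foot of $\phi_ta$ on the orbit of $b$ is not twisted, uniqueness of feet gives

$$\psi_{bb'}\circ\psi_{ab}=\psi_{ab'}. \tag{12}$$

Take $x\in\Omega$. By recurrence, there is $\theta>1$ such that $\phi_\theta x$ is a foot of $x$, as near to $x$ as we wish. The orbit arc from $x$ to $\phi_\theta x$ and the horizontal segment back to $x$ form a loop $\Lambda\subset\mathcal C$. It lies in

$$\mathcal O=\{y\in K:d_\Omega(y)<R\}=\{y\in K:\|y\|^2<2h(y)\}.$$

This loop is contractible in $K\setminus\{0\}$. Indeed, deform it to a polygon, and take the cone from a point of $K$ outside the finitely many linear spans of its edges. Such a point exists because $\dim V\ge3$. The set $\mathcal O$ is stable under multiplication by $\lambda\in(0,1]$. By Claim 1, it contains a small multiple of each compact subset of $K\setminus\{0\}$. Hence $\Lambda$ bounds a continuous disc $\Delta$ in $\mathcal O$.

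Choose $r>0$ with $d_\Omega\le R-2r$ on $\Delta$. By Lemma 2, all points of $\Phi_t\Delta$ have norm at least $2r$. For large $t$, this disc is as near to $\mathcal B_r$ as we wish. Attach the annulus $\{\Phi_s\Lambda:0\le s\le t\}$ to obtain a disc with boundary $\Lambda$.

Triangulate it finely, with $x$ and $\phi_\theta x$ among the vertices, and move each interior vertex to a nearest point of $\mathcal A$. All vertices then belong to $\mathcal C$, and (12) holds on every triangle. So the composition of the maps $\psi_{ab}$ around $\Lambda$ is the identity.

However, along the orbit arc this composition is $t\mapsto t-\theta$, and along the horizontal segment it fixes $0$. It therefore sends $\theta$ to $0$, a contradiction.

**Claim 5.** *Let $E\subset\mathcal C$ have nonempty interior in $\mathcal C$. Suppose that $E$ contains every horizontal segment that has a nondegenerate subsegment in $E$. Then $E=\mathcal C$.*

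We first show that every point on the orbit of a twisted point $z$ is twisted. Take $x,y$ as in the definition, very near $z$, and follow them as feet $x^t,y^t$ of $\phi_tz$. Let $\delta_\lambda$ be the distance from $x_\lambda^t$ to its foot near $y_\lambda^t$. By Claims 2 and 3, it does not depend on $t$.

By (11), with $x$ and $y$ exchanged, that foot is within $O(\lambda^2)$ of $y_\lambda^t$. So $\|x^t-y^t\|=\lim_{\lambda\to0}\delta_\lambda/\lambda$ does not depend on $t$ either. Now $\omega(y^t,x^t)=0$ exactly when $\delta_1=\|x^t-y^t\|$. This fails at $t=0$, and hence at all times.

Call two points *linked* if a chain of horizontal segments joins them. Starting from $z$, pass to $x_\lambda$, then to its foot near $y$, then to the foot of that point near $z$. We arrive at $\phi_{t(\lambda)}z$, where $t(\cdot)$ is continuous and $t(0)=0$. By (8), $t(1)$ has the sign of $-\omega(x,y)$. Exchanging $x$ and $y$ gives the other sign.

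Thus each twisted point is linked to all points in an open interval of its orbit, and so $z$ is linked to its whole orbit. Subdivided chains can be transported along the flow by Claims 2 and 3. It follows that any two points of $\mathcal C$ are linked.

Finally, let $a\in\operatorname{int}E$ and let $[a,b]$ be horizontal with close endpoints. If $b'$ is sufficiently near $b$, its foot $a'$ near $a$ lies in $\operatorname{int}E$. Then $[a',b']\subset E$. So $b\in\operatorname{int}E$, and following chains proves the claim.

In particular, since $\Omega\subset\mathcal C$,

$$\text{no nonzero }v\in V\text{ is orthogonal to a nonempty open subset of }\mathcal C. \tag{13}$$

**Claim 6.** *There is a continuous function $g:\mathcal C\to(0,\infty)$ such that*

$$g(a)\,\omega(a,b)+g(b)\,\omega(b,a)=0,\quad\forall a,b\in\mathcal C. \tag{14}$$

Take a twisted $z$, with $x,y$ very near it and $\omega(x,y)>0$. Let $q$ be the foot of $x_{1/3}$ near $y$, and let $b$ be the foot of $x_{2/3}$ near $y_\mu$, where $0<\mu\le1$. By (8), (10) and (11), we have $\omega(q,z)>0$ and $\omega(b,z)>0$. So the affine functions $\omega(q,\cdot)$ and $\omega(b,\cdot)$ change sign on $[z,x]$, at $x_{1/3}$ and $x_{2/3}$ respectively. As $\mu\to0$, we have $b\to z$, and $\omega(z,q)<0$. Fix $\mu$ so small that $\omega(b,q)<0$.

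There are consequently neighborhoods $O_1$ of $b$ and $O_2$ of $q$ with the following properties. For $b'\in O_1$ and $q'\in O_2$, both $\omega(b',\cdot)$ and $\omega(q',\cdot)$ change sign on $[z,x]$. The zero $p'$ of the second function satisfies

$$\omega(b',p')>0>\omega(b',q').$$

Let $u$ be the affine field on $[z,x]$. By (10), the affine functions $m\mapsto\langle u(m),b'\rangle$ and $m\mapsto\omega(b',m)$ have a common zero and opposite signs. So there is $g_1(b')>0$ with

$$\langle u(m),b'\rangle=-g_1(b')\,\omega(b',m),\quad m\in[z,x].$$

The segment $[p',q']$ is horizontal. Normalize an affine field on it to equal $u(p')$ at $p'$, and write its value at $q'$ as $g_2(q')Tq'$. The same proportionality holds on $[p',q']$, and evaluation at $p'$ shows that the factor is again $g_1(b')$. Therefore

$$g_1(b')\,\omega(b',q')+g_2(q')\,\omega(q',b')=0\quad\text{on }O_1\times O_2. \tag{15}$$

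Let $E$ consist of the points $a\in\mathcal C$ for which $\omega(a,\cdot)$ and $g_2(\cdot)\omega(\cdot,a)$ are linearly dependent on $O_2$. Then $O_1\subset E$. On a horizontal segment, replace $Ta$ by the affine field. Linear dependence then means that certain $2\times2$ determinants vanish, and these are polynomials along the segment. By Claim 5, $E=\mathcal C$.

By (13), $\omega(a,\cdot)$ does not vanish identically on $O_2$. Hence $g_1$ extends to a continuous real function on $\mathcal C$ such that (15) holds on $\mathcal C\times O_2$. Repeating the argument in the other variable extends $g_2$ and gives (15) on $\mathcal C\times\mathcal C$.

Since $\omega(\phi_sa,a)=-s+o(s)$ and $\omega(a,\phi_sa)=s+o(s)$, we get $g_1=g_2=:g$. If $g(a)=0$, then $g$ vanishes on the nonempty open set where $\omega(\cdot,a)\ne0$. By (13) and (14), it would then vanish everywhere. So $g$ has no zero, and it is positive because $\mathcal C$ is connected. This proves the claim.

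By (14), the flow of $gT$ on $\mathcal C$ preserves inner products. Along each of its orbits, $\|a(t+\delta)-a(t)\|$ is therefore independent of $t$, so the speed $g$ is constant. By minimality, we may normalize $g=1$ on $\Omega$.

Thus $\phi_s$ preserves inner products on $\Omega$, and it extends to a strongly continuous orthogonal group on $V$. If $v$ is fixed by the group, then $\langle v,\cdot\rangle$ is constant on $\Omega$, and hence on $K\ni0$. So $v=0$. □

The proof also provides auxiliary points that will serve to compare speeds.

**Lemma 4.** *In Theorem 1, let $c=0$, $x\in\Omega\ne\{0\}$ and $\gamma(s)=U_sx$. There are arbitrarily small $\eta>0$ with the following property. Whenever $|s_1-s_2|=\eta$, there are $b\in C\cap V$ and a positive multiple $u$ of $-P_VFb$ such that $\langle u,b\rangle=0$ and*

$$\langle u,\gamma(s_i)\rangle=-\langle\gamma'(s_i),b\rangle\ \ (i=1,2),\qquad\langle\gamma'(s_1),b\rangle>0>\langle\gamma'(s_2),b\rangle.$$

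**Proof.** For a circle, take $b=\pm\gamma(\frac{s_1+s_2}2)$. Otherwise, (14) gives the equalities for every $b\in\mathcal C$, with $u=g(b)Tb$. If $s_1<s_2$, then $b=\gamma(\frac{s_1+s_2}2)$ gives the inequalities for small $\eta$.

For the other order, (13) and Baire's theorem give $b\in\mathcal C$ such that $f(s)=\langle\gamma(s),b\rangle$ has nonzero derivative at every rational $s$. Since $f$ is recurrent and nonconstant, $f'$ is negative at some rational and positive at a later one. Subdividing, we find $s$ and an arbitrarily small $\eta$ with $f'(s)<0<f'(s+\eta)$. Moving $b$ by the flow of $gT$ translates $f$ by any prescribed amount. □

The next lemma turns frequent recurrence into compactness.

**Lemma 5.** *Let $a:[0,\infty)\to C$ be a bounded $C$-trajectory with $\inf_t\operatorname{res}(a(t))>0$. Suppose that the times it spends in each neighborhood of $a(0)$ have positive lower density. Then its range is relatively compact.*

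**Proof.** Let $M$ bound $\|Fa(t)\|$. For $y=P_C(a(s)-Fa(s))$ we have $\langle Fa(s),a(s)-y\rangle\ge\operatorname{res}(a(s))^2$. By (5) and the Lipschitz property, $\|a(t)-y\|^2$ decreases at a uniform rate for $t$ near $s$. So there are $\kappa,t_0>0$ with

$$\|a(t)-a(s)\|\ge\kappa|t-s|\quad\text{whenever }|t-s|\le t_0. \tag{16}$$

Fix $0<\varepsilon<\kappa t_0/10$. Suppose that $\|a(t)-a(s)\|\le\varepsilon$ and $s\ge t_0$. For $t'\in[t,t+\varepsilon/M]$, the nearest points to $a(t')$ on $a([s-t_0,s+t_0])$ are within $4\varepsilon$ of $a(s)$. By (16) and Lemma 2, there is $s'$ with

$$|s'-s|<0.4\,t_0,\qquad\|a(t')-a(s')\|\le\varepsilon .$$

If two such parameters $s$ differ by more than $t_0$, the new ones differ by more than $0.2\,t_0$. Their images are within $2\varepsilon$ of each other, so (16) shows that they again differ by more than $t_0$.

Start with return times to $B(a(0),\varepsilon)$ that are more than $t_0$ apart and have positive lower counting density. Given $t$, apply the above step finitely many times, discarding finitely many parameters. It follows that the times spent in $\bar B(a(t),2\varepsilon)$ have lower density at least some $\varrho>0$ independent of $t$. At most $1/\varrho$ of these balls can be pairwise disjoint. So the range is totally bounded. □

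We can now prove the ergodic theorem.

**Theorem 2.** *Assume Conditions 1–3, and let $\{x_n\}$ and $\{z_n\}$ be generated by Algorithm 1.*

*(i) If $\{x_n\}$ is relatively compact, then $\{z_n\}$ converges strongly to a point of $S$.*

*(ii) If (1) is well posed on bounded sets, then $\{z_n\}$ converges weakly to a point of $S$.*

*(iii) If $F$ is sequentially weakly continuous, then either a subsequence of $\{x_n\}$ or the whole sequence $\{z_n\}$ converges weakly to a point of $S$.*

**Proof.** For every $y\in C$,

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2\tau_n\langle Fx_n,y-x_n\rangle+\tau_n^2\|Fx_n\|^2. \tag{17}$$

Fix $p\in S$. Taking $y=p$ and using the linear growth of $F$ shows that $\{x_n\}$ is bounded. Let $M>0$ bound $\|F\|$ on its closed convex hull, and let $W$ be its set of weak cluster points.

By Lemma 2 and (17), $d_\Gamma(x_n)$ converges for every invariant $\Gamma$. For two such sets, $d_\Gamma^2-d_{\Gamma'}^2$ is weakly sequentially continuous, and hence constant on $W$. If both sets lie in $W$, this constant is both nonpositive and nonnegative, so they coincide. Thus *$W$ contains at most one invariant set.*

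**Claim 1.** *We may assume that:*

*(a) $\operatorname{res}(x_n)\ge r_0>0$ for all large $n$;*

*(b) $\operatorname{res}$ is bounded away from zero on every subset of $W$ at positive distance from $S$.*

If $\liminf\operatorname{dist}(x_n,S)=0$, then (17) shows that $\{x_n\}$ is a Cauchy sequence with limit in $S$. The averages have the same limit, because $\sum\mu_n=\infty$. Otherwise, (a) and (b) follow from compactness in case (i) and from well-posedness in case (ii).

In case (iii), we may assume $W\cap S=\emptyset$. Since $W$ is weakly sequentially compact, it suffices to show that $y_k\rightharpoonup q$ and $\operatorname{res}(y_k)\to0$ imply $q\in S$. Pass to a subsequence for which $\alpha=\lim\langle Fy_k,y_k-q\rangle$ exists. The projection inequality gives $\langle Fq,y-q\rangle\ge\alpha$ for all $y\in C$. Moreover,

$$\lim_k\lim_j\langle Fy_k,y_j-y_k\rangle=-\alpha,\qquad\lim_k\lim_j\langle Fy_j,y_j-y_k\rangle=\alpha.$$

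Pseudomonotonicity excludes $\alpha<0$, which proves the claim.

Let $\bar x$ be the piecewise affine curve with $\bar x(t_n)=x_n$, where $t_n=\sum_{k<n}\tau_k$, extended as a constant for negative times. It is $M$-Lipschitz. A *limit curve* is a pointwise weak limit $w$ of shifts $\bar x(s_j+\cdot)$ with $s_j\to\infty$.

To retain the motion lost in a weak limit, fix a free ultrafilter $\mathcal U$. The ultrapower $\hat{\mathcal H}$ is the Hilbert space of bounded sequences in $\mathcal H$ with inner product $\lim_{\mathcal U}\langle\cdot,\cdot\rangle$, modulo vectors of norm zero. It contains $\mathcal H$, and the orthogonal projection onto $\mathcal H$ is the weak $\mathcal U$-limit. Extend $C$, $P_C$ and $F$ termwise. The Lipschitz bound and (4) are preserved.

The shifts defining $w$ also define a Lipschitz curve $X$ in $\hat{\mathcal H}$, whose projection onto $\mathcal H$ is $w$. Summing (17), passing to the limit and differentiating shows that $X$ satisfies (5) and (6) in the extended set. Also $\|X-q\|$ is constant for each $q\in S$, and $r_0\le\|\dot X\|\le M$.

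**Claim 2.** *For every limit curve, $\|w-p\|$ is nondecreasing. If it is constant and $w(0)\notin S$, then $w=a\circ\theta$, where $a$ is a $C$-trajectory with residual bounded away from zero, and $\theta$ is increasing, Lipschitz and locally bi-Lipschitz. Each point of $C\setminus S$ has a neighborhood in which $\|\dot w\|$ has a positive lower bound independent of $w$.*

Suppose that $y\in C$ and $\langle Fy,w(t)-y\rangle\ge\delta>0$. Put $t_*=r_0^2/(2LM^2)$ and $Z=X(t-t_*)$. By (6),

$$\langle FX(t),X(t)-Z\rangle\le-r_0^2t_*+LM^2t_*^2=-\tfrac12r_0^2t_* .$$

For a small $\lambda>0$ depending only on $y$ and $\delta$, the point $Y=(1-\lambda)y+\lambda Z$ satisfies $\langle FY,X(t)-Y\rangle>0$. By (4), $\langle FX(t),X(t)-Y\rangle\ge0$. Using (5) and the constancy of $\|X-p\|$, we obtain at almost every such time

$$\langle\dot w,y-p\rangle=\langle\dot X,y-X\rangle\ge\langle FX,X-y\rangle\ge\tfrac12\lambda r_0^2t_*. \tag{18}$$

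If $w(t)\notin S$, there is $z\in C$ with $\langle Fw,z-w\rangle<0$. For any such $z$, (18) applies to $y=w+\epsilon(z-w)$ with small $\epsilon>0$. The same choice of $y$ at any point of $C\setminus S$ works throughout a neighborhood, which gives the last assertion. Letting $\epsilon\to0$ gives $\langle\dot w,w-p\rangle\ge0$. Since $W\cap S$ has at most one point, $\dot w=0$ almost everywhere on $\{w\in S\}$. The first assertion follows.

Now let $\|w-p\|$ be constant and $w(0)\notin S$. The distance from $w$ to each solution is then constant, so (b) bounds $\operatorname{res}(w)$ below. By (18),

$$\langle Fw,z-w\rangle<0\ \Rightarrow\ \langle\dot w,z-w\rangle>0,\quad\forall z\in C.$$

Separate the convex set $\{(\langle Fw,z-w\rangle,\langle\dot w,z-w\rangle):z\in C\}$ from the open negative quadrant. Since $w\notin S$, we obtain $\beta(t)\ge0$ such that

$$\langle\dot w+\beta Fw,z-w\rangle\ge0,\quad\forall z\in C.$$

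As in (6), $\|\dot w\|^2=-\beta\langle Fw,\dot w\rangle$. So $\beta$ is measurable and $\|\dot w\|/M\le\beta\le M/\operatorname{res}(w)$. Take $\theta(t)=\int_0^t\beta$.

**Claim 3.** *The set $W$ contains a minimal set $\Omega$. Every measurable set of times with positive upper density contains a sequence $s_j\to\infty$ defining a limit curve that lies in $\Omega$.*

The iterates lie in a closed ball of a separable closed subspace. The $M$-Lipschitz curves in that ball, with pointwise weak convergence, form a compact metrizable space. Let $\mathbb P$ be any cluster point, as $t\to\infty$, of the measures

$$\frac1t\int_0^t\delta_{\bar x(s+\cdot)}\,ds .$$

It is shift invariant and concentrated on limit curves. By stationarity, the monotone function $\|w-p\|$ is almost surely constant. Norm balls are weakly Borel, so Birkhoff's ergodic theorem applies to a countable base of them. It shows that almost every $w$ spends a positive proportion of time in each norm neighborhood of $w(0)$.

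For such a curve, either $w(0)\in S$ or Claim 2 gives $w=a\circ\theta$. In the second case, $\theta'$ is bounded above, and it is bounded below while $w$ is near $w(0)$. So $\theta(t)\to\infty$ and Lemma 5 applies to $a$. The recurrent point $w(0)$ belongs to the limit set of $a$, which is minimal by Lemma 3.

In both cases, $w(0)$ lies in a minimal subset of $W$. There is only one such set, $\Omega$. By shift invariance, almost every $w$ lies entirely in $\Omega$.

Finally, restrict the above integrals to the given set of times. The restricted measures have a nonzero cluster point, dominated by some $\mathbb P$. Any point of its support is a limit curve of the required kind. This proves the claim.

Move the center of $\Omega$, which is a solution, to the origin.

**Claim 4.** *Uniformly over the curves $X$ whose projection $w$ lies in $\Omega$,*

$$\Big\|\int_0^N\|\dot X\|\,w\,dt\Big\|=o(N)\quad\text{as }N\to\infty.$$

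We may assume $\Omega\ne\{0\}$. By Claim 2 and Theorem 1, $w=\gamma\circ\sigma$, where $\gamma(s)=U_sw(0)$, $\sigma(0)=0$ and $c_0\le\sigma'\le M$. By compactness of $\Omega$, the constant $c_0>0$ is independent of $X$. Put $Y=X\circ\sigma^{-1}$. We show that $\|Y'\|$ is nonincreasing.

Take $\eta$ from Lemma 4, and points of differentiability $s_1,s_2$ with $|s_1-s_2|=\eta$. Write $y_i=Y(s_i)$, $u_i=Y'(s_i)$ and $A_{ij}=\langle u_i,y_j\rangle$. Then $A_{ii}=0$. Suppose that $A_{12}+A_{21}<0$. By (4) and (5), these two numbers are not both negative. Label the points so that $A_{12}<0\le A_{21}$.

Let $y_3=b$ and $u_3=u$ be given by Lemma 4. Since $y_i$ projects to $\gamma(s_i)\in V$ for $i=1,2$, we have

$$A_{3i}=-A_{i3},\qquad A_{13}>0>A_{23}.$$

For any positive $\lambda_1,\lambda_2,\lambda_3$, relations (4) and (5) show that $\sum_jA_{ij}\lambda_j\ge0$ for some $i$. Choose

$$\lambda_1=(1+\xi)|A_{23}|,\qquad\lambda_2=A_{13},\qquad\lambda_3=\tfrac12(A_{21}-A_{12}).$$

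The three sums are

$$\tfrac12A_{13}(A_{12}+A_{21}),\qquad|A_{23}|\big(\tfrac12(A_{12}+A_{21})+\xi A_{21}\big),\qquad-\xi A_{13}|A_{23}|.$$

All are negative for small $\xi>0$, a contradiction.

Thus $A_{12}+A_{21}\ge0$, which means that $\|Y(s+\eta)-Y(s)\|$ is nonincreasing in $s$. Dividing by $\eta$ and letting $\eta\to0$ gives the monotonicity of $\|Y'\|$ where it exists. Consequently,

$$\Big\|\int_0^N\|\dot X\|\,w\,dt\Big\|=\Big\|\int_0^{\sigma(N)}\|Y'\|\,\gamma\,ds\Big\|\le\frac M{c_0}\sup_{0\le l\le MN}\Big\|\int_0^lU_sw(0)\,ds\Big\|.$$

The last norm does not depend on $w(0)\in\Omega$. It is $o(l)$ by von Neumann's mean ergodic theorem.

**Claim 5.** *The averages converge weakly to $0$.*

We first check that no length is lost in passing to $X$. The projection inequality gives $\|x_{k+1}-x_k\|^2\le-\tau_k\langle Fx_k,x_{k+1}-x_k\rangle$. On every bounded interval $I$, uniform approximation by Riemann–Stieltjes sums and (6) yield

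$$\lim_{\mathcal U}\int_{s_j+I}\|\dot{\bar x}\|^2\le-\int_I\langle FX,\dot X\rangle=\int_I\|\dot X\|^2.$$

Apply this and the Cauchy–Schwarz inequality on the pieces of a partition, and let the mesh tend to zero. We get $\lim_{\mathcal U}\int_{s_j+I}\|\dot{\bar x}\|\le\int_I\|\dot X\|$. Inscribed polygons give the reverse inequality.

Fix a unit vector $v\in\mathcal H$ and $\varepsilon>0$. Choose $N$ so that the norm in Claim 4 is at most $\varepsilon N$, and put

$$J(s)=\int_s^{s+N}\|\dot{\bar x}\|\langle\bar x,v\rangle\,dt.$$

The equality of lengths gives $\lim_{\mathcal U}J(s_j)=\int_0^N\|\dot X\|\langle w,v\rangle\,dt$. By Claim 3, the set where $|J|\ge2\varepsilon N$ therefore has density zero. Averaging the bounded function $J$, and then letting $\varepsilon\to0$, we obtain

$$\sum_{k<n}\|x_{k+1}-x_k\|\langle x_k,v\rangle=o(t_n).$$

The second terms of the weights contribute $o(t_n)$ as well. For $\tau_k\le1$, we have the standard inequality $\|x_{k+1}-x_k\|\ge\tau_k\operatorname{res}(x_k)$ [18]. Hence $\sum_{k<n}\mu_k\ge r_0t_n-O(1)$, and $\langle z_n,v\rangle\to0$.

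This proves (ii) and (iii). In case (i), the averages lie in the compact set $\overline{\operatorname{conv}}\{x_n\}$, so they converge strongly. □

**Remark 1.** In the first alternative of (iii), nothing is asserted about $\{z_n\}$. We do not know whether the averages converge weakly under Conditions 1–3 alone, or with weak continuity as the only additional assumption. The proof gives no rate.

## 4. Examples

**Example 1.** The operator of [5, Example 2] is

$$F(x)=\big(x_1^2+(x_2-1)^2\big)\,(1+x_2,\,-x_1).$$

Let $C$ be the closed unit disc centered at $q=(0,-1)$. There $F$ is a positive multiple of a skew affine map, so it is pseudomonotone, and $S=\{q\}$. From a boundary point, (2) produces the iterates $q+(\sin\vartheta_n,\cos\vartheta_n)$, where

$$\vartheta_{n+1}=\vartheta_n-\arctan\big(\tau_n(5-4\cos\vartheta_n)\big).$$

With the weights $\tau_n$, the limiting density of the angle is proportional to $1/(5-4\cos\vartheta)$. This is the Poisson kernel with parameter $\frac12$. So the averages (3) converge to $(0,-\frac12)\notin S$, whereas $z_n\to q$ by Theorem 2.

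**Example 2.** Regard complex $\ell^2$ as a real Hilbert space, and let $\{\alpha_k\}$ enumerate the rationals in $(0,1]$. Put $\gamma(s)=(e^{-i\alpha_ks}/k)_k$, and let $C$ be the closed convex hull of this curve. Let $Fx=g(x)(i\alpha_kx_k)_k$, where $g$ is positive and Lipschitz. The closure of $\gamma(\mathbb R)$ is an infinite-dimensional minimal set with center $0$.

Averaging the inequality $|\sum_{j=0}^Ne^{ijs/N}|^2\ge0$ shows that $-\lambda\gamma(0)\in C$ forces $N\lambda\le1$ for every $N$. So the segment from $\gamma(0)$ to the solution cannot be prolonged in $C$. Theorems 1 and 2(i) apply nevertheless.

**Example 3.** Pseudomonotonicity cannot be weakened to the Minty condition $\langle Fx,x-p\rangle\ge0$. Push the Hopf field on the unit sphere of $\mathbb R^4$ forward by a diffeomorphism that takes one closed orbit into a small cap. Extend the result to a positively homogeneous map $F$ of degree one on $C=\mathbb R^4$.

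Then $F$ is Lipschitz, $\langle Fx,x\rangle=0$ and $S=\{0\}$. However, the convex hull of that closed orbit contains no solution, so the conclusion of Theorem 1 fails.
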